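\documentclass[11pt]{amsart}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newcommand{\W}{\mathcal{W}_c}
\newcommand{\R}{\mathbb{R}}

\title{Closed form solutions of non-nested two-to one-dimensional variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Optimal transport to a one-dimensional target can be solved almost explicitly when it is nested. We ask whether the solution can still be written down when nestedness fails. We show that it can, for every target measure, when agents differ in a uniformly distributed taste and an independent, arbitrarily distributed intensity. This includes transport from a triangle to a convex arc. The optimal map, the potential and the optimal cost are explicit integrals involving the times at which the goods would sell out if they were handed out for free, in order of arrival. We deduce closed form solutions of hedonic pricing problems, with any number of populations and any continuous production cost, and of a congestion problem with capacities. In the semi-discrete case we obtain a necessary and sufficient condition for nestedness. Finally, we prove that among smooth densities, those considered here are the only ones for which the point where a Laguerre cell closes has a height determined by the mass of that cell.
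\end{abstract}

\maketitle

\section{Introduction}

Cournot--Nash equilibria \cite{BC}, hedonic equilibria \cite{CMN} and matchings for teams \cite{CE} can be found by solving problems of the form
\begin{equation}\label{var}
\min_{\nu\in\mathcal P(Y)}\{\W(\mu,\nu)+\mathcal F(\nu)\}.
\end{equation}
Here $\mu$ is a distribution of agents, $\nu$ is a distribution of goods, $\W$ is the optimal transport cost, and $\mathcal F$ accounts for congestion or for the other side of the market.

When agents have several characteristics and goods have only one, the main source of explicit solutions is the \emph{nestedness} condition of Chiappori, McCann and Pass \cite{CMP}. For each good, one picks the level set of the marginal cost which splits $\mu$ in the proportion prescribed by $\nu$. If these level sets do not cross, they describe the optimal map. Nenna and Pass \cite{NP} used this to solve problems of the form \eqref{var}. Abdul Halim and Pass \cite{AP} introduced a discrete version, from which Abdul Halim, Omarov and Pass \cite{AOP} built sequential solvers for congestion and hedonic problems. Some of the numerical examples in \cite{AOP} are reported to be non-nested, and there these solvers do not apply.

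Much less is known once the level sets cross. McCann and Pass \cite{MP} characterize the potential by a nonlocal differential equation, which becomes local under a relaxed form of nestedness. Solutions can also be approximated by iterative or continuation methods \cite{MT,CNOP}. However, the explicit non-nested solutions that we know of concern particular targets, such as the rotationally symmetric one in \cite[Example 5]{MP}. It is therefore natural to ask: \emph{is there a genuinely two-dimensional population for which the solution can be written down for every target, however often the level sets cross?}

We answer this affirmatively. Our agents have a taste $z$, uniform on $(0,1)$, and an independent intensity $\theta$ with an arbitrary law $\pi$ of finite mean. Their cost is $\theta(F(y)-zy)$, with $F$ convex. After a change of variables, this is the cost $-x_1y-x_2F(y)$ of the running example in \cite{AOP}, on a triangle or a trapezoid. To describe the solution, suppose that the stock $\nu$ is given away for free. Agents arrive at unit rate, in random order, and each takes their favourite remaining good. Let $A_t$ be the set of goods still available at time $t$. We prove that the market clearing price is
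\[
p(y)=\int_0^\infty g_{A_{\kappa(s)}}(y)\,ds,\qquad \kappa(s)=\int\Big(1-\frac s\theta\Big)_+d\pi(\theta),
\]
where $g_A$ is the gap between $F$ and its piecewise affine interpolant on $A$. The sets $A_t$, the optimal map and the optimal cost are equally explicit, for discrete and continuous targets alike. In particular, the order in which the Laguerre cells close does not depend on $\pi$.

Since all such populations share the same sets $A_t$, their prices can be added. This leads to a closed form solution of the hedonic pricing problem, for which the constructions in \cite{NP,AOP} require hedonic nestedness. We also prove a converse, showing that the uniformity of $z$ is forced by the mechanism behind the formula. We do not obtain a closed form for entropic congestion, and we treat the unit square of \cite{AOP} only when the last good has enough mass.

Several ingredients are borrowed. The give-away process is the simultaneous eating algorithm of Bogomolnaia and Moulin \cite{BM}, the large market limit of random priority \cite{CK}. Its finishing times have been related to prices in markets with artificial currency \cite{NTV}. Convex envelopes are used as in Myerson's ironing \cite{My} and in the dynamics of sticky particles \cite{BG}, and the computation of the optimal cost resembles the spectral decomposition of one-dimensional total variation flow \cite{BBCN}. To our knowledge, the link with non-nested optimal transport, and the resulting formulas, are new.

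Section~\ref{sec:model} recalls discrete nestedness and introduces the model and the sell-out times. Section~\ref{sec:ot} contains the solution of the transport problem, the criterion for nestedness and the converse. Congestion is treated in Section~\ref{sec:cong}, and hedonic pricing in Section~\ref{sec:hed}. A compactness argument, needed only for infinitely many goods, is given in the appendix.

\section{Nestedness and sell-out times}\label{sec:model}

\subsection{Optimal transport}
For probability measures $\mu$ on $X$ and $\nu$ on $Y$, let
\[
\W(\mu,\nu)=\min_{\gamma\in\Gamma(\mu,\nu)}\int c\,d\gamma,
\]
where $\Gamma(\mu,\nu)$ is the set of couplings; see \cite{S} for background. We work with a price $p$, the negative of the usual dual potential $v$. The \emph{Laguerre cell} of a good $y$ is the set of agents $x$ for whom $y$ minimizes $c(x,\cdot)+p$.

Suppose that $Y=\{y_1<\dots<y_N\}$ and $\nu=\sum_i\nu_i\delta_{y_i}$, with all $\nu_i>0$. Set
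\[
X_\ge(y_i,k)=\{x\in X: c(x,y_{i+1})-c(x,y_i)\ge k\},
\]
and define $X_>(y_i,k)$ with a strict inequality. Assume that $\mu$ does not charge the level sets, and choose $k_i$ so that $\mu(X_\ge(y_i,k_i))=\nu_1+\dots+\nu_i$. The problem $(c,\mu,\nu)$ is \emph{discretely nested} if
\[
X_\ge(y_i,k_i)\subset X_>(y_{i+1},k_{i+1})\qquad\text{for }1\le i\le N-2.
\]
In that case the optimal plan sends $X_>(y_i,k_i)\setminus X_\ge(y_{i-1},k_{i-1})$ to $y_i$, with the obvious conventions for $i=1$ and $i=N$; see \cite[Theorem 1]{AP} or \cite[Theorem 2.3]{AOP}.

\subsection{The model}
Write $F[a,b]=(F(b)-F(a))/(b-a)$. Except in Subsection~\ref{sec:converse}, we assume the following.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $Y\subset\R$ is compact. The function $F$ is strictly convex on the convex hull of $Y$, and its difference quotients lie in $[0,1]$ (and hence in $(0,1)$).
\item\label{H2} Agents have types $x=(z,\theta)\in(0,1)\times(0,\infty)$, with law $\mu=dz\otimes\pi$, where $\pi$ has finite mean. The cost is
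\[
c(x,y)=\theta\,e(z,y),\qquad e(z,y)=F(y)-zy.
\]
\end{enumerate}
Let $\bar\theta\in(0,\infty]$ be the supremum of the support of $\pi$, and set
\[
\kappa(s)=\int\Big(1-\frac s\theta\Big)_+d\pi(\theta).
\]
This is a decreasing homeomorphism from $(0,\bar\theta)$ onto $(0,1)$, and it vanishes for $s\ge\bar\theta$. We denote its inverse by $\sigma$, and put $\sigma(1)=0$. If $U$ is uniform on $(0,1)$ and $\Theta\sim\pi$ is independent of $U$, then $\kappa(s)=\mathbb P(U\Theta>s)$. Thus $U\Theta$ and $\sigma(U)$ have the same law; that is,
\begin{equation}\label{clock}
\int\frac1\theta\int_0^\theta\phi(s)\,ds\,d\pi(\theta)=\int_0^1\phi(\sigma(t))\,dt
\end{equation}
for every Borel function $\phi$ of at most linear growth.

\begin{exm}\label{models}
For fixed marginals, adding a function of $x$ alone or of $y$ alone to $c$ affects neither the optimal plan nor nestedness. The model therefore contains the following problems.
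\begin{enumerate}[label=(\alph*)]
\item \emph{Hotelling's line with heterogeneous travel costs.} Here $Y\subset[0,1]$ and $F(y)=y^2/2$, so that the cost is equivalent to $\theta(z-y)^2/2$.
\item \emph{A triangle and a convex arc.} Take the cost $-x_1y-x_2F(y)$, which is equivalent to $\frac12|x-(y,F(y))|^2$, on the triangle $\{x_1,x_2>0,\ x_1+x_2<1\}$. With $x_1=\theta z$ and $x_2=1-\theta$, it equals $\theta e(z,y)-F(y)$. Every density depending only on $x_2$ satisfies \ref{H2}. For the uniform density, $d\pi=2\theta\,d\theta$ on $(0,1)$ and $\sigma(t)=1-\sqrt t$.
\item \emph{Exponential tastes.} Let $x_1,x_2$ be independent standard exponential variables, and let the cost be $x_1F(y)+x_2(F(y)-y)$, so that the goods lie on a convex trade-off frontier. With $\theta=x_1+x_2$ and $z=x_2/\theta$, we get \ref{H2} with $\sigma(t)=-\ln t$.
\end{enumerate}
\end{exm}

\subsection{Sell-out times}
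For $\eta\in\mathcal P(Y)$, let $Q_\eta(z)=\min\{y:\eta((-\infty,y])\ge z\}$ be its quantile function. It takes values in the support of $\eta$, and pushes Lebesgue measure on $(0,1)$ forward to $\eta$. We will repeatedly use the following elementary fact.
\begin{enumerate}[label=(Q)]
\item\label{Q} If $H$ is convex on $\R$, with $H''=\eta$ and slope $0$ at $-\infty$, then $Q_\eta(z)$ minimizes $y\mapsto H(y)-zy$ for each $z\in(0,1)$. It is the only minimizer for all but countably many $z$.
\end{enumerate}

A \emph{menu} is a nonempty compact set $A\subset Y$. Let $F_A:\R\to\R$ be the continuous function which equals $F$ on $A$, is affine on each component of $\R\setminus A$, and has slope $0$ to the left of $A$ and slope $1$ to the right of $A$. By \ref{H1}, $F_A$ is convex. We set
\[
\lambda_A=F_A'',\qquad g_A=(F_A-F)|_Y,\qquad E(A)=\int_0^1\min_{y\in A}e(z,y)\,dz.
\]
Then $\lambda_A$ is a probability measure on $A$, while $g_A$ is nonnegative and vanishes exactly on $A$.

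By \ref{Q}, $Q_{\lambda_A}(z)$ minimizes $e(z,\cdot)$ over $A$. Hence $\lambda_A$ is the distribution of choices when the menu $A$ is offered for free. Legendre duality now gives
\begin{equation}\label{leg}
F_A(y)=\max_{0\le z\le1}\Big\{zy+\min_{y'\in A}e(z,y')\Big\}.
\end{equation}
In particular, $F_A$ decreases as $A$ grows, which makes all the integrands below measurable. Since $e(z,\cdot)$ is $1$-Lipschitz, we also have $g_A\le\operatorname{diam}Y$.

\begin{defn}
A \emph{chain} for $\nu\in\mathcal P(Y)$ is a nonincreasing family of menus $(A_t)_{0\le t<1}$, with $A_0=Y$, such that
\[
\nu=\int_0^1\lambda_{A_t}\,dt.
\]
The \emph{sell-out time} of $y\in Y$ is $\tau(y)=\sup\{t:y\in A_t\}$.
\end{defn}

For a finitely supported $\nu$, a chain is produced by the following \emph{sell-out process}. Start with a stock $\nu_i$ of each good $y_i$. While the set of goods in stock is $A$, deplete each $y_i\in A$ at the rate
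\[
\lambda_A(\{y_i\})=F[y_i,b]-F[a,y_i]>0,
\]
where $a<b$ are the neighbours of $y_i$ in $A$. Missing neighbours are handled by the conventions $F[-\infty,y]=0$ and $F[y,+\infty]=1$. Remove a good when its stock runs out. The rates sum to $1$, so the process ends at time $1$, after finitely many removals.

The sell-out times can also be read off directly from $\nu$. Let $a<y<b$, with $y\in Y$ and $a,b\in Y\cup\{\pm\infty\}$. Let $\Lambda_{a,y,b}$ be the tent function which equals $1$ at $y$, vanishes outside $(a,b)$, and is affine on $[a,y]$ and on $[y,b]$. On a side with an infinite endpoint, it is identically $1$.

\begin{prop}\label{chain}
Every $\nu\in\mathcal P(Y)$ has a chain. For any chain,
\begin{equation}\label{tau}
\tau(y)=\inf_{a<y<b}\ \frac{\int\Lambda_{a,y,b}\,d\nu}{F[y,b]-F[a,y]},
\end{equation}
and $A_t=\{\tau\ge t\}$ for all but countably many $t$. In particular, $(\{\tau\ge t\})_{0\le t<1}$ is a chain for $\nu$.
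\end{prop}

\begin{proof}
Existence was shown above for finitely supported $\nu$; the general case is in Appendix~\ref{app}.

Write $\Lambda=\Lambda_{a,y,b}$ and $\delta=F[y,b]-F[a,y]>0$. Integration by parts gives, for every menu $A$,
\begin{equation}\label{tent}
\int\Lambda\,d\lambda_A=\delta+\frac{g_A(b)-g_A(y)}{b-y}+\frac{g_A(a)-g_A(y)}{y-a},
\end{equation}
where terms with an infinite endpoint are omitted. If $t<\tau(y)$, then $g_{A_t}(y)=0$, so $\int\Lambda\,d\lambda_{A_t}\ge\delta$. Integrating in $t$ gives $\int\Lambda\,d\nu\ge\tau(y)\delta$, which is one inequality in \eqref{tau}.

If $\tau(y)=1$, equality holds for $(a,b)=\R$. Otherwise, fix $t\in(\tau(y),1)$, and let $(a,b)$ be the component of $\R\setminus A_t$ containing $y$. For $r\ge t$, the measure $\lambda_{A_r}$ does not charge $(a,b)$. For $r<t$, the function $g_{A_r}$ vanishes at the finite endpoints of $(a,b)$, so $\int\Lambda\,d\lambda_{A_r}\le\delta$ by \eqref{tent}. Hence $\int\Lambda\,d\nu\le t\delta$. Letting $t\downarrow\tau(y)$ proves \eqref{tau}.

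Finally, $\{\tau\ge t\}=\bigcap_{r<t}A_r$ for $t>0$. This menu equals $A_t$ unless the monotone function $r\mapsto\operatorname{dist}(y,A_r)$ jumps at $t$ for some $y$ in a fixed countable dense subset of $Y$. That happens for only countably many $t$.
\end{proof}

Note that the chain does not involve $\pi$.

\section{Optimal transport without nestedness}\label{sec:ot}

\subsection{The closed form solution}
We can now state our main result.

\begin{thm}\label{main}
Assume \ref{H1} and \ref{H2}. Let $\nu\in\mathcal P(Y)$, and let $(A_t)$ be a chain for $\nu$. Set $K_s=A_{\kappa(s)}$ for $s>0$, and define
\begin{equation}\label{formulas}
p(y)=\int_0^\infty g_{K_s}(y)\,ds,\qquad
\nu_\theta=\frac1\theta\int_0^\theta\lambda_{K_s}\,ds,\qquad
T(z,\theta)=Q_{\nu_\theta}(z).
\end{equation}
Then the following hold.
\begin{enumerate}[label=(\alph*)]
\item The optimal plan between $\mu$ and $\nu$ is unique, and is induced by $T$. The price $p:Y\to[0,\infty]$ is $\nu$-integrable, and $T(x)$ minimizes $c(x,\cdot)+p$ for every $x$.
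\item The measure $\nu$ is the unique minimizer of $\nu'\mapsto\W(\mu,\nu')+\int p\,d\nu'$ on $\mathcal P(Y)$.
\item The optimal cost is
\[
\W(\mu,\nu)=2\int_0^1\sigma(t)\,E(A_t)\,dt.
\]
\end{enumerate}
\end{thm}

\begin{proof}
The menus $K_s$ increase with $s$. The map $T$ is measurable, because $\{T\le y\}=\{z\le\nu_\theta((-\infty,y])\}$. By \eqref{clock},
\[
T_\#\mu=\int\nu_\theta\,d\pi(\theta)=\int_0^1\lambda_{K_{\sigma(t)}}\,dt=\int_0^1\lambda_{A_t}\,dt=\nu.
\]

Fix $\theta>0$, and set
\[
H_\theta=\int_0^\theta F_{K_s}\,ds,\qquad w_\theta=\int_\theta^\infty g_{K_s}\,ds.
\]
Since $F+g_{K_s}=F_{K_s}$ on $Y$, we have
\begin{equation}\label{split}
\theta F+p=H_\theta+w_\theta\quad\text{on }Y.
\end{equation}
The function $w_\theta$ is nonnegative. It vanishes on $K_\theta$, because $K_\theta\subset K_s$ for $s\ge\theta$. The function $H_\theta/\theta$ is convex, has slope $0$ at $-\infty$, and has second derivative $\nu_\theta$. The measure $\nu_\theta$ is supported in $K_\theta$, because $K_s\subset K_\theta$ for $s\le\theta$. In particular, $T=T(z,\theta)$ belongs to $K_\theta$. By \eqref{split} and \ref{Q}, for every $y\in Y$,
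\[
c(x,y)+p(y)\ \ge\ H_\theta(y)-\theta zy\ \ge\ H_\theta(T)-\theta zT\ =\ c(x,T)+p(T).
\]
For each $\theta$ and all but countably many $z$, the second inequality is strict when $y\ne T$.

Since $T\in K_\theta$, we have $p(T)\le\theta\operatorname{diam}Y$. Hence $p\in L^1(\nu)$, and $u(x)=c(x,T(x))+p(T(x))$ is $\mu$-integrable. Every plan $\gamma$ with first marginal $\mu$ therefore satisfies
\[
\int(c+p)\,d\gamma\ge\int u\,d\mu,
\]
with equality if and only if $\gamma$ is induced by $T$. This proves (a) and (b).

For (c), consider the symmetric bilinear form
\[
B(\eta,\eta')=\frac12\iint\big(F(y)+F(y')-\max\{y,y'\}\big)\,d\eta(y)\,d\eta'(y').
\]
If $\eta\in\mathcal P(Y)$, the maximum of two independent samples from $\eta$ has mean $2\int_0^1zQ_\eta(z)\,dz$. Hence
\[
B(\eta,\eta)=\int_0^1e(z,Q_\eta(z))\,dz,
\]
and in particular $B(\lambda_A,\lambda_A)=E(A)$. The function $y\mapsto\int\max\{y,y'\}\,d\lambda_A(y')$ has second derivative $\lambda_A$ and slope $0$ at $-\infty$. It thus differs from $F_A$ by a constant, and so it differs from $F$ by a constant on $A$. Consequently, $B(\eta,\lambda_A)$ takes the same value for all $\eta\in\mathcal P(A)$, and this value is $E(A)$. It follows that
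\[
B(\nu_\theta,\nu_\theta)=\frac1{\theta^2}\int_0^\theta\!\!\int_0^\theta E(K_{\max\{s,s'\}})\,ds\,ds'
=\frac2{\theta^2}\int_0^\theta sE(K_s)\,ds.
\]
Since $\W(\mu,\nu)=\int\theta B(\nu_\theta,\nu_\theta)\,d\pi(\theta)$, applying \eqref{clock} with $\phi(s)=2sE(K_s)$ gives (c).
\end{proof}

Together, \eqref{tau} and \eqref{formulas} express the solution directly in terms of the data. When $Y$ is finite, the integrals are finite sums. Computing $p$ then takes finitely many arithmetic operations and at most $N$ evaluations of $\sigma$.

The theorem compares two ways of rationing goods, such as permits for campsites along a trail. A queue ignores how much visitors care about location, whereas a market sorts them by it. Nevertheless, the two produce the same menus. Visitors of intensity $\theta$ buy from the sites which the queue would still have on offer at time $\kappa(\theta)$. Where this menu has a gap, the optimal map jumps across it.

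\subsection{Discrete nestedness of the solutions}
In this subsection, $Y=\{y_1<\dots<y_N\}$ and all $\nu_i>0$. We write $\tau_i=\tau(y_i)$ and take $A_t=\{\tau\ge t\}$. We also assume that $\pi$ has a positive density on an interval $(\underline\theta,\bar\theta)$ and vanishes elsewhere, and we let $X=(0,1)\times(\underline\theta,\bar\theta)$. A menu is \emph{consecutive} if it has the form $\{y_l,y_{l+1},\dots,y_r\}$.

\begin{cor}\label{nested}
For $\theta\in(\underline\theta,\bar\theta)$, the good $y_i$ is chosen by a positive fraction of the agents of intensity $\theta$ if and only if $\theta>\sigma(\tau_i)$. Moreover, $(c,\mu,\nu)$ is discretely nested if and only if $A_t$ is consecutive for every $t<\kappa(\underline\theta)$.
\end{cor}

\begin{proof}
Each $\lambda_A$ charges every point of $A$. Hence
\begin{equation}\label{spt}
\operatorname{spt}\nu_\theta=\bigcup_{s<\theta}K_s=\{y_i:\tau_i>\kappa(\theta)\},
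\end{equation}
which is the first claim. For the second, note that the section of $X_\ge(y_i,k)$ at height $\theta$ is $\{z\in(0,1):z\le\zeta_i\}$, where
\[
\zeta_i=F[y_i,y_{i+1}]-\frac{k}{\theta(y_{i+1}-y_i)}.
\]

Suppose that the problem is discretely nested, and take $k=k_i$. Then $\zeta_i\in(0,1)$ implies $\zeta_{i+1}>\zeta_i$, and $\zeta_i\ge1$ implies $\zeta_{i+1}\ge1$. Thus the goods for which $\{z\in(0,1):\zeta_{i-1}<z<\zeta_i\}$ is nonempty form a consecutive menu; here $\zeta_0=-\infty$ and $\zeta_N=+\infty$. By uniqueness of the optimal plan, \eqref{spt} is consecutive for almost every $\theta\in(\underline\theta,\bar\theta)$. If $0<t<\kappa(\underline\theta)$, then $A_t$ equals \eqref{spt} whenever $\kappa(\theta)$ is slightly smaller than $t$. So $A_t$ is consecutive.

Conversely, suppose that the condition holds, and fix $\theta\in(\underline\theta,\bar\theta)$. Then \eqref{spt} is a consecutive menu $\{y_l,\dots,y_r\}$. Each $K_s$ with $s\ge\theta$ is consecutive and contains this menu. Hence $w_\theta$ is nonincreasing on $\{y_1,\dots,y_l\}$, zero on $\{y_l,\dots,y_r\}$, and nondecreasing on $\{y_r,\dots,y_N\}$. It is finite, since all $\tau_i>0$.

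Take $k=p(y_i)-p(y_{i+1})$. By \eqref{split}, $\theta\zeta_i=(H_\theta+w_\theta)[y_i,y_{i+1}]$. Therefore $\zeta_i\le0$ for $i<l$ and $\zeta_i\ge1$ for $i\ge r$. For $l\le i<r$, the numbers $\zeta_i=\nu_\theta(\{y_1,\dots,y_i\})$ lie in $(0,1)$ and increase strictly. It follows that the sets $X_\ge(y_i,p(y_i)-p(y_{i+1}))$ coincide with $\{T\le y_i\}$, so they have the required masses. They also satisfy the required inclusions.
\end{proof}

Thus the cells close, as $\theta$ decreases, in the order in which the goods sell out. Every order can occur, since any nonincreasing family of menus is a chain for its own average.

\begin{exm}\label{four}
Let $\mu$ be uniform on the triangle of Example~\ref{models}(b). The cell of $y_i$ then ends at the height $x_2=\sqrt{\tau_i}$. Take $F(y)=y^2/2$, $Y=\{0,\frac13,\frac23,1\}$ and $\nu=\frac1{24}(9,2,5,8)$. The successive menus are $Y$, $Y'=\{0,\frac23,1\}$ and $Y''=\{0,1\}$, with
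\[
\lambda_Y=\big(\tfrac16,\tfrac13,\tfrac13,\tfrac16\big),\qquad
\lambda_{Y'}=\big(\tfrac13,0,\tfrac12,\tfrac16\big),\qquad
\lambda_{Y''}=\big(\tfrac12,0,0,\tfrac12\big).
\]
The sell-out times are $(1,\frac14,\frac12,1)$. The problem is not nested: the cells have triple points at the heights $\frac12$ and $\frac1{\sqrt2}$. For the cost $\theta e$, the price is
\[
p=\Big(\frac1{\sqrt2}-\frac12\Big)g_{Y'}+\Big(1-\frac1{\sqrt2}\Big)g_{Y''}
=\Big(0,\ \frac{3-\sqrt2}{36},\ \frac{2-\sqrt2}{18},\ 0\Big).
\]
\end{exm}

\begin{rem}
Consider the setting of \cite[Example 2.6]{AOP}, in which $\mu$ is uniform on $(0,1)^2$ and the cost is $-x_1y-x_2F(y)$. Let $F$ be increasing, strictly convex and $C^1$, and put $b=F'(y_N)$. Theorem~\ref{main} solves this problem whenever $\nu_N\ge b/2$, however small the other weights are.

To see this, enlarge the square to the trapezoid $\{0<x_2<1,\ 0<x_1<1+b(1-x_2)\}$, and add the extra area $b/2$ to $\nu_N$. After normalizing the masses, this is our model for $F/b$, with $\theta=1+1/b-x_2$ and $z=x_1/(b\theta)$. Let $k$ be the smallest number such that the type $(k,0)$ would choose $y_N$. Within the trapezoid, the last cell contains $\{x_1\ge k\}$ and is contained in $\{x_1+bx_2\ge k\}$. Its area is thus at most $(1+b-k)_+$. Since this area is $\nu_N+b/2\ge b$, we get $k\le1$. So the added triangle lies in the last cell, and deleting it gives the solution on the square.
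\end{rem}

\subsection{Necessity of uniform tastes}\label{sec:converse}
The sell-out process works because the height at which a cell closes between its two neighbours is determined by the mass of that cell. For a general population, the height also depends on how the remaining mass is divided between the two sides. This is the same kind of dependence as that of the minimal mass difference of \cite{NP,AOP} on the splitting level. We now show that, among smooth densities, it disappears only under \ref{H2}.

\begin{thm}\label{converse}
Let $F$ be strictly convex and $C^1$ on a compact interval $I$, with $F'(I)=[0,1]$, and let $c=\theta e$. Let $\mu$ have a density $f\in C^1(\overline X)$, positive on $X=(0,1)\times(\underline\theta,\bar\theta)$, where $0\le\underline\theta<\bar\theta<\infty$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The density $f$ does not depend on $z$.
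\item For each $Y=\{y_1<y_2<y_3\}\subset I$, among the targets $\nu$ whose three optimal Laguerre cells meet at a point of $X$, the $\theta$-coordinate of that point depends only on $\nu_2$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $s_1=F[y_1,y_2]$ and $s_2=F[y_2,y_3]$. For each $(z_0,\theta_0)\in X$, there is a price, unique up to a constant, which makes this type indifferent among the three goods. The resulting cells have positive masses, and are optimal for the target with those masses. The middle cell consists of the types with $\theta\ge\theta_0$ and $z=s+(z_0-s)\theta_0/\theta$ for some $s\in[s_1,s_2]$. Its mass is
\[
m(z_0,\theta_0)=\int_{s_1}^{s_2}\!\!\int_{\theta_0}^{\bar\theta}
f\Big(s+(z_0-s)\frac{\theta_0}\theta,\ \theta\Big)\Big(1-\frac{\theta_0}\theta\Big)\,d\theta\,ds.
\]
If (i) holds, then $m=(s_2-s_1)\kappa(\theta_0)$, which determines $\theta_0$.

Assume (ii), and suppose that $m(z_0,\theta_0)<\alpha<m(z_1,\theta_0)$ for some $z_0,z_1,\theta_0,\alpha$. By continuity, $m(\cdot,\theta)$ takes the value $\alpha$ for every $\theta$ near $\theta_0$, which contradicts (ii). Hence $\partial m/\partial z_0=0$ on $X$, for every choice of $Y$. Fix $(z_0,\theta_0)$, divide this identity by $s_2-s_1$, and let the three goods converge to the point at which $F'=z_0$. Then $s_1,s_2\to z_0$, and we obtain
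\[
\int_{\theta_0}^{\bar\theta}\frac{\partial_zf(z_0,\theta)}{\theta^2}\,(\theta-\theta_0)\,d\theta=0.
\]
Differentiating twice in $\theta_0$ gives $\partial_zf(z_0,\theta_0)=0$.
\end{proof}

\section{Congestion}\label{sec:cong}

Let $Y=\{y_1,\dots,y_N\}$, and suppose that congestion takes the form of capacities $b_i>0$ with $\sum_ib_i\ge1$. Problem \eqref{var} becomes
\begin{equation}\label{cap}
\min\{\W(\mu,\nu):\nu\in\mathcal P(Y),\ \nu_i\le b_i\text{ for all }i\}.
\end{equation}
Although the target is now unknown, a single run of the sell-out process still suffices.

\begin{cor}
Assume \ref{H1} and \ref{H2}. Run the sell-out process with initial stocks $b_i$ until time $1$, and let $\nu_i$ be the amount of $y_i$ which has been taken. Then $\nu$ is the unique minimizer of \eqref{cap}. In particular, the minimizer does not depend on $\pi$.
\end{cor}

\begin{proof}
The menus of the process form a chain for $\nu$. Let $p$ be the corresponding price in \eqref{formulas}, which is finite since all $b_i>0$. If $\nu_i<b_i$, then $y_i$ belongs to every menu, and so $p(y_i)=0$. Every feasible $\nu'$ thus satisfies
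\[
\int p\,d\nu'\le\sum_ip(y_i)b_i=\int p\,d\nu.
\]
Theorem~\ref{main}(b) then gives $\W(\mu,\nu')>\W(\mu,\nu)$ unless $\nu'=\nu$.
\end{proof}

A soft form of congestion is treated in Remark~\ref{repulsion}.

\section{Hedonic Pricing Problem}\label{sec:hed}

\subsection{Problem statement}
Let $\mu_j=dz\otimes\pi_j$, for $1\le j\le n$, be populations satisfying \ref{H2}. Denote the associated quantities by $\kappa_j$, $\sigma_j$ and $\bar\theta_j$. We allow the cost of each population to contain an additional continuous function of $y$, such as a production cost. Writing $q\in C(Y)$ for the sum of these functions, we consider
\begin{equation}\label{hed}
\min_{\nu\in\mathcal P(Y)}\Big\{\sum_{j=1}^n\W(\mu_j,\nu)+\int q\,d\nu\Big\}.
\end{equation}
This is the hedonic pricing problem when $n=2$, and matching for teams in general.

For $r\ge0$, let $M_r$ be the set of goods which an agent of intensity $r$ might choose at the price $q$:
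\[
M_r=\{y\in Y:\ y\text{ minimizes }re(z,\cdot)+q\text{ over }Y\text{ for some }z\in[0,1]\}.
\]
The next lemma recovers $q$ from these sets. It is a converse to the price formula in \eqref{formulas}.

\begin{lem}\label{envelope}
The sets $M_r$ are menus, and are nondecreasing in $r$. For every $R>0$,
\[
\int_0^Rg_{M_r}\,dr\le q-\min_Yq\quad\text{on }Y,
\]
with equality exactly on $M_R$.
\end{lem}

\begin{proof}
Set
\[
G_r(y)=\max_{0\le z\le1}\Big\{rzy+\min_{y'\in Y}\big(re(z,y')+q(y')\big)\Big\}.
\]
This is the largest convex function on $\R$, with slopes in $[0,r]$, which lies below $rF+q$ on $Y$. The function $h_r=rF+q-G_r$ is continuous and nonnegative on $Y$, and $M_r=\{h_r=0\}$. Every slope in $[0,r]$ is a subgradient of $G_r$ at some point of $M_r$. Hence $M_r$ is a menu, and $G_r$ is affine on each component of $\R\setminus M_r$, with slope $0$ on the leftmost component and slope $r$ on the rightmost.

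Let $r<r'$. The function $G_r+(r'-r)F_Y$ is convex, has slopes in $[0,r']$, and lies below $r'F+q$ on $Y$. It therefore lies below $G_{r'}$. This gives $h_{r'}\le h_r$, and so $M_r\subset M_{r'}$. Now set
\[
D=\frac{G_{r'}-G_r}{r'-r},\qquad\text{so that}\qquad D=F+\frac{h_r-h_{r'}}{r'-r}\quad\text{on }Y.
\]
We have $D=F$ on $M_r$. On each component of $\R\setminus M_r$, the function $D$ is convex. Its slopes are at least $0$ on the leftmost component, and at most $1$ on the rightmost. Hence $D\le F_{M_r}$.

Similarly, $D\ge F$ on $M_{r'}$. On each component of $\R\setminus M_{r'}$, the function $D$ is affine, with slopes $0$ and $1$ on the two unbounded components. Hence $D\ge F_{M_{r'}}$. We have shown that
\[
(r'-r)\,g_{M_{r'}}\le h_r-h_{r'}\le(r'-r)\,g_{M_r}\quad\text{on }Y.
\]
Sum these inequalities over a partition of $[0,R]$, and refine the partition. Since $r\mapsto g_{M_r}(y)$ is monotone and bounded, we obtain
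\[
h_0-h_R=\int_0^Rg_{M_r}\,dr.
\]
As $h_0=q-\min q$, the lemma follows.
\end{proof}

\subsection{The closed form solution}
The populations turn out to affect the equilibrium distribution of goods only through the function
\[
\Sigma=\sigma_1+\dots+\sigma_n.
\]
This is a decreasing homeomorphism from $(0,1)$ onto $(0,R)$, where $R=\sum_j\bar\theta_j\in(0,\infty]$.

\begin{thm}\label{hedthm}
Assume \ref{H1} and \ref{H2}, and let $q\in C(Y)$. The unique minimizer of \eqref{hed} is
\begin{equation}\label{hedsol}
\nu=\int_0^1\lambda_{M_{\Sigma(t)}}\,dt.
\end{equation}
The optimal map and price for the $j$th population are given by \eqref{formulas}, with $K_s=M_{\Sigma(\kappa_j(s))}$ for $s<\bar\theta_j$ and $K_s=Y$ otherwise.
\end{thm}

\begin{proof}
Define $\nu$ by \eqref{hedsol}. By Lemma~\ref{envelope}, the menus $A_t=M_{\Sigma(t)}$, together with $A_0=Y$, form a chain for $\nu$. We apply Theorem~\ref{main} to each $\mu_j$, using this same chain. After the substitution $s=\sigma_j(t)$, the corresponding prices are the Stieltjes integrals
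\[
p_j=\int_0^1g_{A_t}\,d(-\sigma_j)(t).
\]
Adding them, and substituting $r=\Sigma(t)$, gives
\[
\sum_jp_j=\int_0^1g_{M_{\Sigma(t)}}\,d(-\Sigma)(t)=\int_0^Rg_{M_r}\,dr.
\]
By Lemma~\ref{envelope}, and monotone convergence if $R=\infty$, we have $q-\sum_jp_j\ge\min q$ on $Y$. Equality holds on $\bigcup_{r<R}M_r$, which has full $\nu$-measure. In particular, each $p_j$ is bounded.

The objective in \eqref{hed}, evaluated at $\nu'$, equals
\[
\sum_j\Big(\W(\mu_j,\nu')+\int p_j\,d\nu'\Big)+\int\Big(q-\sum_jp_j\Big)\,d\nu'.
\]
The last term is minimized by $\nu'=\nu$. By Theorem~\ref{main}(b), each of the other terms is uniquely minimized by $\nu'=\nu$. This completes the proof.
\end{proof}

Thus all sides of the market see the same family of menus, each at its own range of intensities. This makes hedonic nestedness, which in \cite{AOP} means discrete nestedness of every $(c,\mu_j,\nu)$, easy to decide from the data.

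\begin{cor}
Suppose that $Y$ is finite, that the measure \eqref{hedsol} charges every good, and that each $\pi_j$ has a positive density on $(\underline\theta_j,\bar\theta_j)$ and vanishes elsewhere. Let $t_*=\max_j\kappa_j(\underline\theta_j)$. Then the solution is hedonically nested if and only if $M_r$ is consecutive for every $r\in(\Sigma(t_*),R)$.
\end{cor}

\begin{proof}
Since $h_r$ is continuous and nonincreasing in $r$, we have $M_r=\bigcap_{r'>r}M_{r'}$. Hence $M_{\Sigma(t)}=\{\tau\ge t\}$ for every $t\in(0,1)$. Now apply Corollary~\ref{nested} to each population.
\end{proof}

\begin{exm}
Take $F$ and $Y$ as in Example~\ref{four}. Let the buyers be uniform on the triangle, and let the sellers have density $6x_2$ there. Then $\kappa_1(s)=(1-s)^2$ and $\kappa_2(s)=(1-s)^3$ on $[0,1]$, so
\[
\Sigma(t)=2-t^{1/2}-t^{1/3}.
\]
Let $q=(0,q_2,q_3,0)$, and suppose that $r_3=9q_3$ and $r_2=18q_2-9q_3$ satisfy $0<r_3<r_2<2$. Then $M_r=Y''$ for $r<r_3$, $M_r=Y'$ for $r_3\le r<r_2$, and $M_r=Y$ for $r\ge r_2$. With $t_i=\Sigma^{-1}(r_i)$, the equilibrium is
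\[
\nu=t_2\lambda_Y+(t_3-t_2)\lambda_{Y'}+(1-t_3)\lambda_{Y''}.
\]
Neither side is nested. The buyers' cells have triple points at the heights $t_2^{1/2}$ and $t_3^{1/2}$, and the sellers' cells have them at the heights $t_2^{1/3}$ and $t_3^{1/3}$.
\end{exm}

\begin{rem}\label{repulsion}
Theorem~\ref{hedthm} also solves a Cournot--Nash problem in which agents prefer to be far from one another. For $\beta>0$, the formula for $B(\nu,\nu)$ in the proof of Theorem~\ref{main} gives
\[
\W(dz\otimes\delta_\beta,\nu)=\beta\int\Big(F(y)-\frac y2\Big)\,d\nu(y)-\frac\beta4\iint|y-y'|\,d\nu(y)\,d\nu(y').
\]
Hence, for $V\in C(Y)$, problem \eqref{var} with
\[
\mathcal F(\nu)=\int V\,d\nu-\frac\beta4\iint|y-y'|\,d\nu(y)\,d\nu(y')
\]
is a case of \eqref{hed}. Its unique minimizer is \eqref{hedsol}, with $q(y)=V(y)-\beta(F(y)-y/2)$ and $\Sigma(t)=\sigma(t)+\beta(1-t)$.
\end{rem}

\appendix
\section{Existence of a chain for a general target}\label{app}

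We complete the proof of Proposition~\ref{chain}. Let $\nu\in\mathcal P(Y)$. Choose finitely supported measures $\nu^k\in\mathcal P(Y)$ converging weakly to $\nu$, and let $(A_t^k)$ be chains for them.

The functions $(t,y)\mapsto\operatorname{dist}(y,A_t^k)$ are uniformly bounded, nondecreasing in $t$, and $1$-Lipschitz in $y$. By Helly's selection theorem and a diagonal argument, a subsequence converges for every $t\in[0,1)$ and every $y$ in a countable dense subset of $Y$. For each $t$, the convergence is then uniform in $y\in Y$. Hence $A_t^k$ converges in the Hausdorff distance $d_H$ to a menu $A_t$. These menus are nonincreasing in $t$, and $A_0=Y$.

Since $e(z,\cdot)$ is $1$-Lipschitz, \eqref{leg} gives
\[
\sup_{\R}|F_{A_t^k}-F_{A_t}|\le d_H(A_t^k,A_t)\to0.
\]
Taking second derivatives, we find that $\lambda_{A_t^k}$ converges weakly to $\lambda_{A_t}$ for every $t$. By dominated convergence, the identity $\nu^k=\int_0^1\lambda_{A_t^k}\,dt$ passes to the limit. Thus $(A_t)$ is a chain for $\nu$. \qed

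\end{document}
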